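\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DReg}{\mathrm{D}\text{-}\mathrm{Reg}}
\newcommand{\osc}{\operatorname{osc}}
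\newcommand{\stat}{d\ln\frac{eT}{d}}

\title{Minimax Dynamic Regret for Portfolio Selection\\ up to Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal Dynamic Portfolio \citep{udp} competes with any sequence of portfolios over $d$ assets and $T$ rounds. Against sequences of Jensen--Shannon (JS) path length $C$, its regret bound has the dynamic term $dT^{1/3}(C\ln T)^{2/3}$, which exceeds the known lower bound by a factor $d^{1/3}\ln^{2/3}T$. We remove this factor entirely: for $C\le T/d$, the minimax regret is $\Theta(d\ln(eT/d)+d^{2/3}T^{1/3}C^{2/3})$. More generally, we determine the minimax regret under the JS$^q$-path length up to universal constants, for all $q\in[0,1]$, all $T\ge d$ and all budgets. With $q$-variation as the measure, the result extends to every $q<2$, with constants depending on $q$, and it fails from $q=2$ on. We also determine the minimax regret for every prescribed list of jump sizes and for the $L_1$-path length. One parameter-free algorithm attains all of these rates, for arbitrary nonnegative returns. It is a Bayesian mixture that gives each asset its own dyadic partition of time, and its direct implementation takes time exponential in $d$. Finally, we show that interval regret alone yields the optimal power of $d$ for $q\le1$. This gives polynomial-time methods and improves the guarantee of Universal Dynamic Portfolio, whose factor $\ln^{2/3}T$ we prove to be unavoidable.
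\end{abstract}

\section{Introduction}

In online portfolio selection (OPS), a learner repeatedly divides its wealth among $d$ assets whose returns may be chosen adversarially. The Universal Portfolio of \citet{cover} earns almost as much as the best fixed allocation, and the price of not knowing that allocation is understood precisely \citep{oc}. Less is known when the benchmark is allowed to move.

Let $\ell_t(\bw)=-\ln(\bw^\top\bx_t)$ be the loss of a portfolio $\bw$ under the returns $\bx_t$. The dynamic regret of the plays $\bw_1,\dots,\bw_T$ against comparators $\bu_{1:T}=(\bu_1,\dots,\bu_T)$ is
\[
\DReg_T(\bu_{1:T})=\sum_{t=1}^T\ell_t(\bw_t)-\sum_{t=1}^T\ell_t(\bu_t).
\]
The aim is to bound it for all comparator sequences at once, in terms of how much they move.

\subsection{Related Work and Research Question}

The closest work is that of \citet{udp}. They measure movement by the JS$^q$-path length $P^{\JS}_{T,q}=\sum_{t\ge2}\JS(\bu_t,\bu_{t-1})^q$. Their main theorem states that Universal Dynamic Portfolio (UDP), a fixed-share version of Cover's algorithm, satisfies
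\begin{equation}\label{eq:old}
\DReg_T(\bu_{1:T})=O\Big(d\ln(dT)+d\,T^{\frac q{q+2}}\big(P^{\JS}_{T,q}\ln(dT)\big)^{\frac2{q+2}}\Big)\qquad\text{for all }q\in[0,1].
\end{equation}
For $q=1$ and a budget $C\le T/d$, they prove a lower bound of order $d^{2/3}T^{1/3}C^{2/3}$. They give no lower bound for $q<1$. Recent advances on exp-concave losses \citep{wang-a,wang-b,li} assume bounded gradients and lose logarithmic factors, so they do not close these gaps. This leaves the following question.
\begin{center}
\emph{What is the minimax dynamic regret of OPS,\\ jointly in the horizon, the dimension and the movement of the comparator?}
\end{center}

\begin{table}[t]
\centering\small
\caption{Dynamic terms of the regret for a budget $C\le T/d$ and fixed $q$. Static terms are omitted. Theorem~\ref{thm:main} also covers $C>T/d$ and gives the dependence on $q$ as $q\to0$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
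\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{\citet{udp}}&This paper\\
Measure&Upper bound&Lower bound&Upper and lower bound\\
\midrule
$L_1$-path length&$\sqrt{dTC\ln T}$&$\sqrt{dTC}$&$\sqrt{dTC}$\\
JS-path length&$dT^{\frac13}(C\ln T)^{\frac23}$&$T^{\frac13}(dC)^{\frac23}$&$T^{\frac13}(dC)^{\frac23}$\\
JS$^q$-path length, $0<q<1$&$dT^{\frac q{q+2}}(C\ln T)^{\frac2{q+2}}$&none&$T^{\frac q{q+2}}(dC)^{\frac2{q+2}}$\\
JS $q$-variation, $1<q<2$&$dT^{1-\frac2{3q}}C^{\frac2{3q}}\ln^{\frac23}T$&none&$T^{\frac q{q+2}}(dC)^{\frac2{q+2}}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Results}

We answer the question up to constant factors. Table~\ref{tab} compares the rates.
\begin{itemize}
\item \textbf{Minimax rate for every order $q<2$.} Theorem~\ref{thm:main} gives matching upper and lower bounds. For fixed $q\in(0,1]$, it improves the dynamic term of \eqref{eq:old} by the factor $d^{q/(q+2)}(\ln T)^{2/(q+2)}$. It also covers rougher comparators, of bounded $q$-variation with $1<q<2$.
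\item \textbf{Spatial adaptivity to individual assets.} Theorem~\ref{thm:asset} charges each asset separately for its own movement. If only $k$ weights ever change, then $k$ replaces $d$ in the dynamic term. The minimax rate for the $L_1$-path length follows.
\item \textbf{Temporal adaptivity to every jump profile.} Theorem~\ref{thm:profile} determines the minimax regret when the whole list of jump sizes is prescribed, up to order. Our algorithm attains it without knowing the list.
\end{itemize}

\paragraph{Toward tractable methods.}
The results above concern regret, and the algorithm behind them is not efficient in high dimension. Theorem~\ref{thm:bb} shows that the optimal power of $d$ is also attained in polynomial time for $q\le1$, and by UDP itself. Proposition~\ref{prop:udp} shows that no analysis of UDP can remove its logarithm.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes notation and credits the techniques we use. Section~\ref{sec:main} states the minimax results and outlines their proof. Section~\ref{sec:tract} treats interval-regret methods. Complete proofs are in the appendices.

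\section{Problem Setup and Related Work}\label{sec:setup}

\subsection{Notation and Setup}

Throughout, $T\ge d\ge2$, $[n]=\{1,\dots,n\}$, and $\Delta_d$ is the probability simplex. In round $t$, the learner chooses $\bw_t\in\Delta_d$ as a function of the past returns and then sees $\bx_t\in\R_+^d\setminus\{0\}$. Nothing else is assumed about the returns. The minimax regret of a class $\U\subseteq\Delta_d^T$ is
\[
\W_T(\U)=\inf_{\text{learners}}\ \sup_{\bx_{1:T}}\ \sup_{\bu_{1:T}\in\U}\DReg_T(\bu_{1:T}).
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\lesssim_q$ hides a constant depending only on $q$. We do not optimize constants.

The JS distance is given by $\JS(\bu,\bv)^2=\frac12\KL(\bu\|\frac{\bu+\bv}2)+\frac12\KL(\bv\|\frac{\bu+\bv}2)$. It is a metric bounded by $\sqrt{\ln2}<1$ \citep{es}. Lemma~\ref{lem:hel} recalls that
\begin{equation}\label{eq:hel}
\JS(\bu,\bv)\le\|\sqrt\bu-\sqrt\bv\|_2\le2\,\JS(\bu,\bv),
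\end{equation}
where square roots act coordinatewise. Write $J_t=\JS(\bu_t,\bu_{t-1})$. For $q\ge0$, with $0^0=0$, the \emph{JS $q$-variation} of the comparator is
\[
V_{T,q}=\max_{1\le t_0<\dots<t_k\le T}\ \sum_{i=1}^k\JS(\bu_{t_i},\bu_{t_{i-1}})^q.
\]
For $q\le1$, the function $\JS^q$ satisfies the triangle inequality, so the finest partition attains the maximum. Hence
\[
V_{T,q}=P^{\JS}_{T,q}\qquad\text{for all }q\in[0,1].
\]

\subsection{Related Work}

\paragraph{Static and switching regret for OPS.}
\citet{oc} identify the static minimax regret with the logarithm of a sum of maximum likelihoods, as in universal coding \citep{shtarkov}. Our lower bounds estimate such sums. \citet{singer} studies switching portfolios, and Follow-the-Leading-History (FLH) of \citet{flh} turns static guarantees into guarantees on every interval. Static regret $O(d\ln T)$ is attainable in polynomial time \citep{vbftrl,jouanne}.

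\paragraph{Dynamic regret for curved losses.}
Under bounded gradients, rates of the form $T^{1/3}C^{2/3}$ for exp-concave losses are due to \citet{bw}, and \citet{mix} derive them through mixability. \citet{wang-a} and \citet{wang-b} obtain them from switching or interval regret on an enlarged Euclidean ball, and \citet{li} study the optimal dimension dependence in Euclidean geometry. We share with \citet{wang-a} the device of replacing the comparator by a simpler random sequence with the right mean. Their error bound relies on smoothness, which the log loss lacks near the boundary.

\paragraph{Techniques from approximation and coding.}
Adaptive dyadic partitions go back to \citet{bs}. Encoding them at constant cost per node is the way tree approximation avoids logarithmic losses \citep{cddd}, and \citet{ptw} mix over such partitions in sequential prediction. Sampling a dictionary element in proportion to its coefficient is Maurey's method \citep{pisier}. Treating coordinates as independent intensities is analogous to Poisson sampling in universal coding \citep{ajos}. Our contribution is a combination of these ideas that stays accurate up to the boundary of the simplex, with constants independent of $d$.

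\section{Minimax Dynamic Regret for Online Portfolio Selection}\label{sec:main}

We first describe the algorithm and its minimax guarantee. We then refine the guarantee across assets and across jump sizes.

\subsection{Minimax Rate under the JS Variation}\label{sec:q}

\paragraph{The algorithm.}
For $n=2^l$, let $\psi_{n,1},\dots,\psi_{n,n}$ be the Haar basis on $[n]$. Here $\psi_{n,1}\equiv1$. For $0\le j<l$ and $b\in[2^j]$, cut $[n]$ into $2^j$ equal intervals. The function $\psi_{n,2^j+b}$ equals $2^{j/2}$ on the left half of the $b$-th interval, $-2^{j/2}$ on its right half, and zero elsewhere. These functions are orthonormal under the uniform distribution on $[n]$.

We define a prior $\Pi$ on positive sequences $\lambda_1,\lambda_2,\dots$ by concatenating random segments. Put $l_0=\lceil\log_2d\rceil$, $n_0=2^{l_0}$ and $m_0=0$. Segment $k=1,2,\dots$ is drawn as follows.
\begin{enumerate}
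\item Draw $l_k\in\{0,1,\dots\}$ with probability proportional to $2^{-|l_k-l_{k-1}|}$. The segment has length $n_k=2^{l_k}$.
\item Draw a height $m_k\in\{1,2,\dots\}$ with probability proportional to $\big(1+|m_k-m_{k-1}\sqrt{n_k/n_{k-1}}|\big)^{-2}$.
\item Draw $h_k\in[n_k]$ with probability proportional to $h_k^{-2}$, and a uniform sign $\xi_k$.
\end{enumerate}
At position $\tau\in[n_k]$ of the segment, the sequence takes the value
\begin{equation}\label{eq:seg}
\frac{m_k^2}{n_k}\exp\Big(\frac{6\,\xi_k\,\psi_{n_k,h_k}(\tau)}{m_k}\Big).
\end{equation}
Algorithm~\ref{alg} is Cover's wealth-weighted average under $d$ independent copies of this prior. Its only input is $d$.

\begin{algorithm}[ht]
\caption{Dyadic Mixture Portfolio}\label{alg}
\begin{algorithmic}[1]
\STATE Let $(\lambda_{t,i})_{t\ge1}$, $i\in[d]$, be independent with law $\Pi$, and let $\bv_t=\bl_t/\|\bl_t\|_1$.
\FOR{$t=1,2,\dots$}
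\STATE Play $\bw_t=\E\big[\bv_t\prod_{s<t}\bv_s^\top\bx_s\big]\big/\E\big[\prod_{s<t}\bv_s^\top\bx_s\big]$ and observe $\bx_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To state the rate, let $\phi_q(0)=0$ and, with $1/0=\infty$,
\[
\phi_q(r)=\begin{cases}r^{\frac2{q+2}}\min\{1/q,\ \ln(e/r)\},&0<r\le1,\\ \ln(er),&r>1.\end{cases}
\]

\begin{theorem}\label{thm:main}
For all $T\ge d\ge2$, $q\in[0,2)$ and $C\in[0,T]$,
\[
\W_T(\{V_{T,q}\le C\})=\Theta\Big(\stat+T\phi_q\Big(\frac{dC}T\Big)\Big).
\]
Algorithm~\ref{alg} attains the upper bound for all $T$, $q$ and $C$ simultaneously. For $q\in[0,1]$, where $V_{T,q}=P^{\JS}_{T,q}$, the constants are universal. For $q\in(1,2)$, the constant in the upper bound depends only on $q$.
\end{theorem}

For $C\le T/d$, the dynamic term is $T^{\frac q{q+2}}(dC)^{\frac2{q+2}}\min\{\frac1q,\ln\frac{eT}{dC}\}$. At $q=1$ it equals $d^{2/3}T^{1/3}C^{2/3}$, so the lower bound of \citet{udp} is tight in this range. At $q=0$ it is the switching rate $dC\ln\frac{eT}{dC}$. The factor $1/q$ describes how the logarithm appears as $q$ decreases.

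\paragraph{Rough comparators.}
Suppose that $\JS(\bu_s,\bu_t)\le(|t-s|/T)^\alpha$ with $\frac12<\alpha<1$. Then $V_{T,1/\alpha}\le1$, so for fixed $d$ the regret is $O(T^{1/(2\alpha+1)})$. The path length can be of order $T^{1-\alpha}$, in which case \eqref{eq:old} at $q=1$ gives the exponent $1-2\alpha/3$. For $\alpha=2/3$, the exponent therefore drops from $5/9$ to $3/7$.

The next result shows that the rate $T^{q/(q+2)}$ holds for no $q\ge2$. The same threshold, at smoothness $1/2$, is familiar from online nonparametric regression \citep{rs}.

\begin{proposition}\label{prop:two}
Let $d=2$ and let $T$ be a sufficiently large power of four. Then $\W_T(\{V_{T,2}\le1\})\gtrsim\sqrt T\ln T$, and $\W_T(\{V_{T,q}\le1\})\gtrsim T^{1-1/q}$ for $q>2$.
\end{proposition}

\subsection{Spatial Adaptivity through Asset-wise Variation}\label{sec:asset}

The JS distance does not record which assets move. Let $\delta_{t,i}=|\sqrt{u_{t,i}}-\sqrt{u_{t-1,i}}|$ and $A_i=\sum_{t=2}^T\delta_{t,i}$.

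\begin{theorem}\label{thm:asset}
For every comparator sequence, every $\theta\in(0,1]$ and all $\epsilon_1,\dots,\epsilon_d>0$, Algorithm~\ref{alg} satisfies
\[
\DReg_T(\bu_{1:T})\lesssim\stat+T\ln\frac1\theta+\sum_{i=1}^d\bigg[T\epsilon_i^2+\sum_{t=2}^T\ln\Big(1+\frac{\sqrt\theta\,\delta_{t,i}}{\epsilon_i}\Big)\bigg].
\]
In particular, $\DReg_T(\bu_{1:T})\lesssim\stat+T^{1/3}\sum_{i=1}^dA_i^{2/3}$.
\end{theorem}

By \eqref{eq:hel} and the triangle inequality, $(\sum_iA_i^2)^{1/2}\le2P^{\JS}_{T,1}$. If only $k$ weights ever change, H\"older's inequality bounds the dynamic term by $O(T^{1/3}(kP^{\JS}_{T,1})^{2/3})$. The theorem also removes the remaining logarithmic gap for the path length $P_T=\sum_{t\ge2}\|\bu_t-\bu_{t-1}\|_1$.

\begin{corollary}\label{cor:l1}
For all $C\in[0,T]$, we have $\W_T(\{P_T\le C\})\asymp\stat+T\ln\big(1+\sqrt{dC/T}\big)$, and Algorithm~\ref{alg} attains this rate.
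\end{corollary}

\subsection{Temporal Adaptivity through Jump Profiles}\label{sec:profile}

A comparator may combine a few large jumps with many small ones, so that no single $q$ describes it well. For a \emph{profile} $\bc\in[0,1]^{T-1}$, let $\U(\bc)$ consist of the sequences for which some rearrangement of $(J_2,\dots,J_T)$ is coordinatewise at most $\bc$. Define
\[
\Phi(\bc)=\inf_{\epsilon>0}\Big\{T\ln(1+\epsilon^2)+d\sum_{t}\ln\Big(1+\frac{c_t}\epsilon\Big)\Big\}.
\]

\begin{theorem}\label{thm:profile}
For every profile $\bc$, we have $\W_T(\U(\bc))\asymp\stat+\Phi(\bc)$. Algorithm~\ref{alg} attains this rate for all profiles simultaneously.
\end{theorem}

Consequently, Algorithm~\ref{alg} is minimax up to a universal constant on every union of classes $\U(\bc)$. This includes every nonempty class $\{\sum_tf(J_t)\le C\}$ with $f$ nondecreasing.

\subsection{Proof Sketch of the Upper Bounds}\label{sec:sketch}

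All the upper bounds above follow from one counting lemma. Let $T'=2^{\lceil\log_2T\rceil}<2T$. The \emph{dyadic intervals} are $[T']$ and the intervals obtained from it by repeated halving. For a dyadic $I$, let $\D_j(I)$ be its partition into $2^j$ equal intervals, and let $I^+=I\cup\{\min I-1\}$. For a real sequence $a=(a_0,\dots,a_{T'})$, put $\osc_I(a)=\max_{I^+}a-\min_{I^+}a$ and
\begin{equation}\label{eq:rho}
\rho_I(a)=\sqrt{|I|}\sum_{j=0}^{\log_2|I|}(j+1)2^{-j/2}\sum_{I'\in\D_j(I)}\osc_{I'}(a).
\end{equation}
We call $I$ \emph{flat} for $a$ if $\rho_I(a)\le1$. Let $N(a)$ be the number of dyadic intervals that are not flat. We extend every comparator by $\bu_0=\bu_1$ and $\bu_t=\bu_T$ for $t>T$.

\begin{lemma}\label{lem:count}
Fix a comparator sequence and $\theta\in(0,1]$, and let $a^{(i)}_t=\sqrt{\theta u_{t,i}}$. Algorithm~\ref{alg} satisfies
\[
\DReg_T(\bu_{1:T})\lesssim\stat+T\ln\frac1\theta+\sum_{i=1}^dN(a^{(i)}).
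\]
\end{lemma}

We outline the argument here and prove the lemma in Appendix~\ref{app:count}. For each asset, we construct a random sequence in the support of $\Pi$ with $\E\ln\lambda_t\ge\ln a_t^2$ in every round. This inequality controls the loss for all returns, so no gradient bound is needed. It leaves two costs: the excess mass $\sum_t(\E\lambda_t-a_t^2)$, and the negative logarithm of the prior probability.

On a flat interval, one randomly chosen Haar function reproduces an upper envelope of the comparator in expectation. The excess mass is then $O(1)$. Fine Haar functions are chosen rarely, so naming the chosen one also costs $O(1)$ on average. We split time into flat intervals and describe each length and height relative to the previous one. The total cost is proportional to the size of the splitting tree.

\begin{remark}[Comparison with \citet{udp}]
A restart of UDP pays about $\ln T$ for its time and $d\ln T$ for a new portfolio. Under $\Pi$, a new segment concerns a single asset and has constant amortized cost. This is the source of the improvement.
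\end{remark}

\section{Tractable Rates with the Optimal Dimension Dependence}\label{sec:tract}

If $T$ is known, $\Pi$ can be restricted to $n_k\le T'$ and $m_k\le1+\sqrt{T'}$, since the proof uses no other segments. Algorithm~\ref{alg} then becomes the forward recursion of a hidden Markov model with $T^{O(d)}$ states. This is polynomial only for fixed $d$. The following reduction gives efficient methods at the price of a logarithm.

\begin{theorem}\label{thm:bb}
Suppose that a learner has regret at most $B>0$ against every fixed portfolio on every interval of $[T]$. Then, for every comparator sequence and every $q\in[0,1]$,
\[
\DReg_T(\bu_{1:T})\le2B+22\,T^{\frac q{q+2}}\big(B\,P^{\JS}_{T,q}\big)^{\frac2{q+2}}.
\]
\end{theorem}

The hypothesis holds with $B=O(d\ln(dT))$ for UDP, and for FLH run over the polynomial-time algorithm of \citet{vbftrl}; see \citet[Sections~3.1 and~3.2]{udp}. For both methods, the factor $d$ in the dynamic term of \eqref{eq:old} thus improves to $d^{2/(q+2)}$. The reduction uses the structure of the log loss: on general domains, interval regret does not imply optimal dynamic regret \citep{wang-b}.

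For $q=1$, the remaining logarithm is a property of UDP itself.

\begin{proposition}\label{prop:udp}
Let $d=2$. For infinitely many $T$, there are returns and a comparator sequence with $P^{\JS}_{T,1}\le2$ on which UDP has regret $\gtrsim T^{1/3}\ln^{2/3}T$.
\end{proposition}

On the same instances, Algorithm~\ref{alg} has regret $O(T^{1/3})$.

\section{Conclusion}

We determined the minimax dynamic regret of OPS up to universal constants for the JS$^q$-path lengths, the $L_1$-path length and all jump profiles. The rate extends to $q$-variation exactly when $q<2$. We leave open whether the rates without logarithms can be attained in time polynomial in both $d$ and $T$, and what the sharp rates are for $q\ge2$.

\appendix

\section{Omitted Proofs for Section~\ref{sec:sketch}}\label{app:count}

In all upper bounds we may assume that the comparator has finite loss.

\subsection{Useful Lemmas}

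The first lemma separates the assets. \citet{udp} use a similar step for Gamma variables.

\begin{lemma}\label{lem:norm}
Let $\bu\in\Delta_d$ and $\theta>0$. Let $\bl\in\R_+^d$ be a random vector with finitely many values, such that $\E\ln\lambda_i\ge\ln(\theta u_i)$ whenever $u_i>0$. Then
\[
\E\,\ell_t(\bl/\|\bl\|_1)\le\ell_t(\bu)+\ln(1/\theta)+\ln\E\|\bl\|_1.
\]
\end{lemma}

\begin{proof}
Assume $\bu^\top\bx_t>0$ and put $p_i=u_ix_{t,i}/\bu^\top\bx_t$. By concavity of the logarithm,
\[
\E\ln\frac{\bl^\top\bx_t}{\bu^\top\bx_t}\ge\E\ln\sum_{i:p_i>0}p_i\frac{\lambda_i}{u_i}\ge\sum_{i:p_i>0}p_i\,\E\ln\frac{\lambda_i}{u_i}\ge\ln\theta.
\]
Combine this with $\E\ln\|\bl\|_1\le\ln\E\|\bl\|_1$.
\end{proof}

The second lemma shows that one segment of the prior handles a flat interval at constant cost, even if the weight is close to zero.

\begin{lemma}\label{lem:flat}
Let $I$ be flat for a nonnegative sequence $a$. Put $n=|I|$ and $m=1+\lfloor\sqrt n\max_{I^+}a\rfloor$. Then
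\begin{equation}\label{eq:height}
m-2\le\sqrt n\,a_t\le m\qquad(t\in I^+).
\end{equation}
Identify $I$ with $[n]$. There is a random pair $(h,\xi)\in[n]\times\{\pm1\}$ such that $\lambda_t=\frac{m^2}n\exp(6\xi\psi_{n,h}(t)/m)$ satisfies
\[
\E\ln\lambda_t\ge\ln a_t^2\quad(t\in I),\qquad\sum_{t\in I}(\E\lambda_t-a_t^2)\le435,\qquad\E\log_2h\le\tfrac16.
\]
\end{lemma}

\begin{proof}
Let $n=2^l$ and $g_t=\sqrt n\,a_t-m$. Write $\langle\cdot\rangle$ for the average over $I$. Flatness means that
\begin{equation}\label{eq:flatg}
\sum_{j=0}^l(j+1)2^{-j/2}\sum_{I'\in\D_j(I)}\osc_{I'}(g)\le1.
\end{equation}
The term $j=0$ gives $\osc_I(g)\le1$. Since $\max_{I^+}g\in[-1,0)$, this proves \eqref{eq:height}.

\emph{Upper envelope.} Let $j_*=\min\{l,\lfloor2\log_2m\rfloor\}$. On each interval of $\D_{j_*}(I)$, let $\bar g$ be the maximum of $g$ over that interval. Then $-2\le g\le\bar g\le0$. If $j_*=l$, then $\bar g=g$. Otherwise $2^{j_*}>m^2/2$, and \eqref{eq:flatg} gives
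\[
\langle\bar g-g\rangle\le2^{-j_*}\sum_{I'\in\D_{j_*}(I)}\osc_{I'}(g)\le2^{-j_*/2}.
\]
In both cases $\langle\bar g-g\rangle\le\sqrt2/m$.

\emph{Sampling one Haar function.} Expand $\bar g=\sum_k\beta_k\psi_{n,k}$, where $\beta_k=\langle\bar g\,\psi_{n,k}\rangle$. We have $|\beta_1|\le2$. For $k\ge2$, let $I'\in\D_j(I)$ be the support of $\psi_{n,k}$, so that $\log_2k\le j+1$. If $j\ge j_*$, then $\beta_k=0$. If $j<j_*$, every value of $\bar g$ on $I'$ is a value of $g$ on $I'$, so $|\beta_k|\le\frac122^{-j/2}\osc_{I'}(g)$. By \eqref{eq:flatg},
\[
\sum_k|\beta_k|\le\tfrac52,\qquad\sum_k|\beta_k|\log_2k\le\tfrac12.
\]
Choose $(h,\xi)=(k,\operatorname{sign}\beta_k)$ with probability $|\beta_k|/3$. Split the remaining probability equally between $(1,+1)$ and $(1,-1)$. Then $\E\log_2h\le1/6$, and $G=3\xi\psi_{n,h}$ satisfies
\[
\E G=\bar g,\qquad\langle G^2\rangle=9,\qquad|G|\le3\cdot2^{j_*/2}\le3m.
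\]

\emph{The two estimates.} We have $\lambda_t=\frac{m^2}ne^{2G_t/m}$. Hence
\[
\E\ln\lambda_t\ge\ln\frac{m^2}n+\frac{2g_t}m\ge\ln\frac{m^2}n+2\ln\Big(1+\frac{g_t}m\Big)=\ln a_t^2.
\]
Since $e^x\le1+x+12x^2$ for $|x|\le6$,
\[
\sum_{t\in I}(\E\lambda_t-a_t^2)=\big\langle m^2\,\E e^{2G/m}-(m+g)^2\big\rangle\le2m\langle\bar g-g\rangle+48\,\E\langle G^2\rangle\le2\sqrt2+432.\qedhere
\]
\end{proof}

A \emph{description} is a finite list $\omega=(l_k,m_k,h_k,\xi_k)_{k\le K}$ with $\sum_k2^{l_k}=T'$. It determines $\lambda_1,\dots,\lambda_{T'}$ through \eqref{eq:seg}. Let $\Pi(\omega)$ be the prior probability that the first $K$ segments are those of $\omega$.

\begin{lemma}\label{lem:one}
Let $a_0,\dots,a_{T'}\in[0,1]$. There is a random description $\omega$ with finitely many values such that $\E\ln\lambda_t\ge\ln a_t^2$ for all $t\in[T']$, and
\[
\sum_{t=1}^{T}(\E\lambda_t-a_t^2)+\E\ln\frac1{\Pi(\omega)}\lesssim N(a)+\ln\frac{eT}d+\ln(1+\sqrt T a_1).
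\]
\end{lemma}

\begin{proof}
Start from $[T']$ and keep halving every interval that is not flat. Singletons are flat, because $\rho_{\{t\}}(a)=|a_t-a_{t-1}|\le1$. We obtain a binary tree with at most $N=N(a)$ internal nodes. Its leaves $I_1,\dots,I_K$, listed from left to right, are flat, and $K\le N+1$. Let $|I_k|=n_k=2^{l_k}$, and take $m_k,h_k,\xi_k$ from Lemma~\ref{lem:flat}, independently for each leaf.

The bound on $\E\ln\lambda_t$ follows from that lemma. By Jensen's inequality, each term $\E\lambda_t-a_t^2$ is then nonnegative. Their sum over $t\le T$ is therefore at most $435K$.

It remains to bound the prior cost. The normalizing sums in the three steps defining $\Pi$ are at most $3$, $4$ and $2$. So the pair $(h_k,\xi_k)$ has conditional prior probability at least $1/(4h_k^2)$, and $\E\ln(4h_k^2)\le2$.

Put $D_k=|l_k-l_{k-1}|$. For $k\ge2$, the last round of $I_{k-1}$ lies in both $I_{k-1}^+$ and $I_k^+$. Applying \eqref{eq:height} to both intervals at this round gives
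\[
1+\big|m_k-m_{k-1}\sqrt{n_k/n_{k-1}}\big|\le3+2\sqrt{n_k/n_{k-1}}\le5\cdot2^{D_k/2}.
\]
Hence $(l_k,m_k)$ has conditional prior probability at least $4^{-D_k}/300$. For $k=1$, \eqref{eq:height} gives $m_1\le2+\sqrt{T'}a_1$. So $(l_1,m_1)$ has prior probability at least $2^{-D_1}(3+\sqrt{T'}a_1)^{-2}/12$. Altogether,
\[
\E\ln\frac1{\Pi(\omega)}\lesssim K+\sum_{k=1}^KD_k+\ln(1+\sqrt Ta_1).
\]
Leaf $I_k$ has depth $\log_2T'-l_k$. A depth-first traversal visits the leaves in order and crosses each of the at most $2N$ edges at most twice. Thus $(\log_2T'-l_1)+\sum_{k\ge2}D_k\le4N$. Since $T\ge d$, we also have $0\le\log_2T'-l_0\le\log_2(2T/d)$. Therefore $\sum_{k\ge1}D_k\le4N+\log_2(2T/d)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

The wealth of Algorithm~\ref{alg} telescopes: $\prod_{t\le T}\bw_t^\top\bx_t$ is the prior mean of $\prod_{t\le T}\bv_t^\top\bx_t$. So for any descriptions $\omega_1,\dots,\omega_d$ and the vectors $\bl_t$ that they determine,
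\[
\sum_{t=1}^T\ell_t(\bw_t)\le\sum_{t=1}^T\ell_t(\bl_t/\|\bl_t\|_1)+\sum_{i=1}^d\ln\frac1{\Pi(\omega_i)}.
\]
Draw $\omega_i$ by applying Lemma~\ref{lem:one} to $a^{(i)}$, take expectations, and use Lemma~\ref{lem:norm} in each round. Since $\theta\le1$,
\[
\ln\E\|\bl_t\|_1\le\E\|\bl_t\|_1-\theta=\sum_i\big(\E\lambda_{t,i}-(a_t^{(i)})^2\big).
\]
It follows that
\[
\DReg_T(\bu_{1:T})\lesssim T\ln\frac1\theta+\sum_{i=1}^d\Big[N(a^{(i)})+\ln\frac{eT}d+\ln\big(1+\sqrt{Tu_{1,i}}\big)\Big].
\]
By concavity, the last terms sum to at most $d\ln(1+\sqrt{T/d})\le d\ln(eT/d)$.\qed

\section{Omitted Proofs for Sections~\ref{sec:q}--\ref{sec:profile}: Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:asset}}

Fix an asset $i$. Put $a=a^{(i)}$, $\epsilon=\epsilon_i$ and $\gamma_t=|a_t-a_{t-1}|$. Thus $\gamma_t=\sqrt\theta\,\delta_{t,i}$ for $2\le t\le T$, and $\gamma_t=0$ otherwise. We have $\osc_{I'}(a)\le\sum_{t\in I'}\gamma_t$ and $\sum_{j\ge0}(j+1)2^{-j/2}<12$. Therefore $\rho_I(a)\le12\sqrt{|I|}\sum_{t\in I}\gamma_t$.

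If $I$ has length $n$ and is not flat, then $\sum_{t\in I}\min\{1,12\sqrt n\gamma_t\}\ge1$. The number of such intervals is thus at most
\[
\min\Big\{\frac{T'}n,\ \sum_t\min\{1,12\sqrt n\,\gamma_t\}\Big\}.
\]
Sum over powers of two, using the first bound for $n>\epsilon^{-2}$ and the second for $n\le\epsilon^{-2}$. This gives
\[
N(a)\le4T\epsilon^2+\sum_t\sum_{j\ge0}\min\Big\{1,12\cdot2^{-j/2}\frac{\gamma_t}\epsilon\Big\}\lesssim T\epsilon^2+\sum_t\ln\Big(1+\frac{\gamma_t}\epsilon\Big).
\]
For the last step, put $x=\gamma_t/\epsilon$. The inner sum is $O(x)$ when $x\le1$ and $O(1+\ln x)$ when $x>1$. Lemma~\ref{lem:count} now gives the first claim. For the second, take $\theta=1$, use $\ln(1+x)\le x$, and let $\epsilon_i$ decrease to $(A_i/T)^{1/3}$.\qed

\subsection{Upper Bound in Corollary~\ref{cor:l1}}

Let $r=dC/T$. The case $r=0$ follows directly from Theorem~\ref{thm:asset}. For $r>0$, put
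\[
\alpha=\frac{\min\{1,\sqrt r\}}d,\qquad\theta=\min\{1,r^{-2}\},\qquad\tilde\bu_t=\frac{\bu_t+\alpha\mathbf1}{1+d\alpha}.
\]
Then $\ell_t(\tilde\bu_t)\le\ell_t(\bu_t)+d\alpha$ and $|\sqrt{\tilde u_{t,i}}-\sqrt{\tilde u_{t-1,i}}|\le|u_{t,i}-u_{t-1,i}|/(2\sqrt\alpha)$. Theorem~\ref{thm:asset} for $\tilde\bu_{1:T}$, with $\epsilon_i=\sqrt\alpha$, yields
\[
\DReg_T(\bu_{1:T})\lesssim\stat+T\ln\frac1\theta+Td\alpha+\frac{\sqrt\theta\,C}\alpha.
\]
The last three terms sum to $2T\sqrt r$ if $r\le1$, and to $2T\ln(er)$ if $r>1$.\qed

\subsection{Upper Bound in Theorem~\ref{thm:profile}}

Given $\epsilon>0$, apply Theorem~\ref{thm:asset} with $\theta=\min\{1,\epsilon^{-2}\}$ and $\epsilon_i=\epsilon\sqrt{\theta/d}$. Then $\ln(1/\theta)+\sum_i\epsilon_i^2\lesssim\ln(1+\epsilon^2)$. Concavity, the Cauchy--Schwarz inequality and \eqref{eq:hel} give
\[
\sum_i\ln\Big(1+\frac{\sqrt d\,\delta_{t,i}}\epsilon\Big)\le d\ln\Big(1+\frac{\|\sqrt{\bu_t}-\sqrt{\bu_{t-1}}\|_2}\epsilon\Big)\le2d\ln\Big(1+\frac{J_t}\epsilon\Big).
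\]
Sum over $t$, use the definition of $\U(\bc)$, and take the infimum over $\epsilon$.\qed

\subsection{Upper Bound in Theorem~\ref{thm:main}}

Let $V_{T,q}\le C$ and $r=dC/T$. If $r=0$, the comparator is constant and Lemma~\ref{lem:count} suffices. Assume $r>0$.

\paragraph{Orders $q\le1$.}
We bound $\Phi=\Phi(J_2,\dots,J_T)$. If $r>1$, choose $\epsilon=r$. Since $\sum_tJ_t\le\sum_tJ_t^q\le C$, we get $\Phi\le T\ln(1+r^2)+T\lesssim T\ln(er)$.

If $r\le1$, choose $\epsilon=r^{1/(q+2)}$ and let $\mu=\min\{1/q,\ln(e/r)\}\ge1$. We claim that $\ln(1+x)\le\mu x^q$ for $0\le x\le1/\epsilon$. For $q>0$, the inequality $(1+x)^q\le1+x^q$ gives $\ln(1+x)\le x^q/q$. Moreover, $\ln(1+x)\le x^q$ for $x\le1$, and $\ln(1+x)\le\ln(2/\epsilon)\le x^q\ln(e/r)$ for $1\le x\le1/\epsilon$. This proves the claim. As $dC\epsilon^{-q}=T\epsilon^2$, we conclude that
\[
\Phi\le T\epsilon^2+\mu\,dC\epsilon^{-q}\le2T\phi_q(r).
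\]

\paragraph{Orders $1<q<2$.}
Let $\theta=\min\{1,r^{-2/q}\}$, $\ba_t=\sqrt{\theta\bu_t}$ and $\kappa=(1-2^{1/2-1/q})^{-1}$. Let $v(I)$ be the Euclidean $q$-variation of $\ba$ on $I^+$, as defined in Lemma~\ref{lem:max}. Concatenating partitions shows that $\sum_{I'\in\D_j(I)}v(I')\le v(I)$. By \eqref{eq:hel}, $v([T'])\le2^q\theta^{q/2}C$.

Lemma~\ref{lem:max} gives $\big(\sum_i\osc_{I'}(a^{(i)})^2\big)^{1/2}\le2\kappa\,v(I')^{1/q}$. By the triangle inequality and then H\"older's inequality, every dyadic $I$ of length $n$ satisfies
\begin{align*}
\Big(\sum_i\rho_I(a^{(i)})^2\Big)^{1/2}&\le2\kappa\sqrt n\sum_j(j+1)2^{-j/2}\sum_{I'\in\D_j(I)}v(I')^{1/q}\\
&\le2\kappa\sqrt n\,v(I)^{1/q}\sum_{j\ge0}(j+1)2^{j(1/2-1/q)}=2\kappa^3\sqrt n\,v(I)^{1/q}.
\end{align*}
The number of assets for which $I$ is not flat is at most
\[
\sum_i\rho_I(a^{(i)})^q\le d^{1-q/2}\Big(\sum_i\rho_I(a^{(i)})^2\Big)^{q/2}\lesssim_q d^{1-q/2}n^{q/2}v(I).
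\]
It is also at most $d$. Put $r'=\theta^{q/2}r=\min\{1,r\}$, and sum over all dyadic intervals:
\[
\sum_iN(a^{(i)})\lesssim_q T\sum_{n=1,2,4,\dots}\min\Big\{\frac dn,\ r'\Big(\frac nd\Big)^{q/2}\Big\}\lesssim T\,(r')^{\frac2{q+2}}.
\]
The last step sums two geometric series that meet at $d/n=(r')^{2/(q+2)}$. Lemma~\ref{lem:count} completes the proof, because $\ln(1/\theta)\le2\max\{0,\ln r\}$.\qed

\section{Omitted Proofs for Sections~\ref{sec:q}--\ref{sec:profile}: Lower Bounds}

\subsection{Useful Lemmas}

We restrict the returns to basis vectors, $\bx_t=\mathbf e_{y_t}$ with $y\in[d]^T$. The wealth $\prod_tw_{t,y_t}$ of any learner then sums to one over $y$. This gives the bound of \citet{shtarkov}:
\begin{equation}\label{eq:sht}
\W_T(\U)\ge\ln\sum_{y\in[d]^T}\sup_{\bu_{1:T}\in\U}\prod_{t=1}^Tu_{t,y_t}.
\end{equation}
For a compact set $F\subseteq\Delta_d$, let $S_n(F)=\sum_{y\in[d]^n}\max_{\bv\in F}\prod_tv_{y_t}$.

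\begin{lemma}\label{lem:cat}
Fix $K$ successive disjoint blocks of $n$ rounds each and a point $\bv_0$. Consider chains $\bv_k\in F_k(\bv_{k-1})$, $k\in[K]$, where the sets $F_k(\cdot)\subseteq\Delta_d$ are nonempty and compact. Suppose that, for every chain, $\ln S_n(F_k(\bv_{k-1}))\ge s_k$ for all $k$, and $\U$ contains a sequence that equals $\bv_k$ on block $k$ for all $k$. Then $\W_T(\U)\ge\sum_ks_k$.
\end{lemma}

\begin{proof}
Given $y$, choose $\bv_1,\dots,\bv_K$ in turn, letting $\bv_k$ maximize the likelihood of the labels in block $k$ over $F_k(\bv_{k-1})$. In \eqref{eq:sht}, use a comparator determined by this chain. It does not depend on the labels outside the blocks, so summing over those labels gives a factor of one. Then sum over the labels of blocks $K,K-1,\dots,1$. Block $k$ gives a factor of at least $e^{s_k}$.
\end{proof}

The empirical distribution of a word of length $n$ gives each of its letters probability at least $1/n$. Therefore
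\begin{equation}\label{eq:full}
\ln S_n(\Delta_d)\ge n\ln(d/n).
\end{equation}
Suppose that $T/d\le K\le T$ and that $\U$ contains all sequences with at most $K$ constant pieces. Lemma~\ref{lem:cat} with $n=\lfloor T/K\rfloor\ge T/(2K)$ then gives
\begin{equation}\label{eq:free}
\W_T(\U)\ge\tfrac T2\ln(dK/T).
\end{equation}

For long blocks, we pair the assets. Let $p=\lfloor d/2\rfloor$. For $\bz\in[-\frac12,\frac12]^p$, define $\bu(\bz)$ by $u_{2i-1}=\frac{1+z_i}{2p}$ and $u_{2i}=\frac{1-z_i}{2p}$, with $u_d=0$ if $d$ is odd. The maps $z\mapsto\sqrt{1\pm z}$ are $1$-Lipschitz on $[-\frac12,\frac12]$, so \eqref{eq:hel} gives
\begin{equation}\label{eq:cube}
\JS(\bu(\bz),\bu(\bz'))\le\|\bz-\bz'\|_\infty.
\end{equation}

\begin{lemma}\label{lem:box}
Let $0<\epsilon\le1$ and $n=\lfloor d/(2\epsilon^2)\rfloor$. If $Z\subseteq[-\frac12,\frac12]^p$ is a closed box whose sides all have length at least $\delta$, then $\ln S_n(\bu(Z))\gtrsim d\ln(1+\delta/\epsilon)$.
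\end{lemma}

\begin{proof}
First consider one pair, with parameter range $[\alpha,\beta]$, that is observed $k\ge1$ times. For $\sigma\in\{\pm1\}^k$, the likelihood $L_\sigma(z)=\prod_s\frac{1+\sigma_sz}2$ is log-concave, hence unimodal. So its maximum over $[\alpha,\beta]$ is $L_\sigma(\alpha)+\int_\alpha^\beta\max\{L_\sigma',0\}$. The score $X=L'_\sigma/L_\sigma=\sum_s\sigma_s/(1+\sigma_sz)$ has mean zero under $L_\cdot(z)$. Summing over $\sigma$ gives
\[
\sum_\sigma\max_{[\alpha,\beta]}L_\sigma=1+\frac12\int_\alpha^\beta\E_z|X|\,\mathrm dz.
\]
The terms of $X$ are independent, centered and bounded by $2$, and each has variance at least $1$. Thus $\E X^4\le3(\E X^2)^2+4\E X^2\le7(\E X^2)^2$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2},
\end{equation}
so $\E|X|\ge\sqrt{k/7}$. The sum of maximum likelihoods is therefore at least $1+\delta\sqrt k/6$. This also holds for $k=0$.

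Now let $(k_1,\dots,k_p)$ be the counts of $n$ independent uniform draws from $[p]$. The maximization over $Z$ separates across pairs, so
\[
S_n(\bu(Z))\ge\E\prod_{i=1}^p\big(1+\delta\sqrt{k_i}/6\big).
\]
We have $n\ge p$ and $n\ge d/(4\epsilon^2)$. Put $\mu=n/p\ge1$, so that $\mu/2\ge1/(4\epsilon^2)$. The Paley--Zygmund inequality gives $\Pr(k_i\ge\mu/2)\ge\frac14\mu^2/(\mu^2+\mu)\ge\frac18$. By Jensen's inequality,
\[
\ln S_n(\bu(Z))\ge\frac p8\ln\Big(1+\frac\delta{12\epsilon}\Big)\ge\frac d{288}\ln\Big(1+\frac\delta\epsilon\Big).\qedhere
\]
\end{proof}

Taking $\delta=1$ and $\epsilon^2=d/(2T)$ recovers the static lower bound. Every class $\U$ that contains the constant sequences satisfies
\begin{equation}\label{eq:static}
\W_T(\U)\gtrsim\stat\ge d.
\end{equation}
It remains to prove the dynamic terms. Below, $\W$ denotes the minimax regret of the class under discussion.

\subsection{Lower Bound in Theorem~\ref{thm:main}}

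Let $r=dC/T$, and first assume $0<r\le1$. Put
\[
\epsilon=r^{\frac1{q+2}},\qquad A=\min\{e^{1/q},1/\epsilon\},\qquad\delta=A\epsilon\le1,\qquad K_*=C\delta^{-q}.
\]
Since $1\le A^q\le e$, we have $T\epsilon^2/e\le dK_*\le T\epsilon^2$.

Suppose that $K_*\le1$. Then $\epsilon^2\le\min\{1,ed/T\}$. We have $r\ge\epsilon^4$, and $x\ln(e/x)$ increases on $(0,1]$. Hence $T\phi_q(r)\le2T\epsilon^2\ln(e/\epsilon^2)\lesssim d\ln(eT/d)$, and \eqref{eq:static} suffices.

Suppose that $K_*>1$, and let $K=\lceil K_*\rceil\le2K_*$. Then $K$ blocks of length $n=\lfloor d/(2\epsilon^2)\rfloor$ fit into $[T]$. Fix a cube $Z$ of side $\delta$. By \eqref{eq:cube}, every sequence in $\bu(Z)$ with at most $K$ constant pieces has $V_{T,q}\le(K-1)\delta^q\le C$. Lemmas~\ref{lem:cat} and~\ref{lem:box} give
\[
\W\gtrsim Kd\ln(1+A)\gtrsim T\epsilon^2(1+\ln A)\gtrsim T\phi_q(r).
\]

Now let $r>1$. The result for the smaller budget $T/d$ gives $\W\gtrsim T$. All sequences with at most $\lceil C\rceil$ constant pieces belong to the class, so \eqref{eq:free} gives $\W\ge\frac T2\ln r$. Together these yield $\W\gtrsim T\ln(er)$.\qed

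\subsection{Lower Bound in Theorem~\ref{thm:profile}}

Put $C=\sum_tc_t$ and $r=dC/T$. If $C=0$, then $\Phi(\bc)=0$, so assume $C>0$. Let $M$ index the $\lfloor T/2\rfloor$ largest entries of $\bc$. For every nonnegative nondecreasing $f$, these entries carry at least half of $\sum_tf(c_t)$.

\paragraph{Scheduling the jumps.}
We will choose $K$ disjoint groups $G\subseteq M$, with sums $\sigma_G=\sum_{t\in G}c_t$, and a block length $n$ with $Kn\le T/2$. The comparator spends round one at $\bu(\mathbf0)$. For each group in turn, it travels to a new point in $|G|$ steps, with lengths proportional to the entries of $G$. It then occupies that point for a block of $n$ rounds. For $K\ge1$, this takes $1+\sum_G(|G|-1+n)\le T$ rounds. Afterwards the comparator stays fixed. It belongs to $\U(\bc)$ if each step has JS length at most the corresponding entry.

\paragraph{Case 1: $r\le1$.}
By continuity, there is an $\epsilon\in(0,1]$ with
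\[
d\sum_t\min\{1,c_t/\epsilon\}=T\epsilon^2.
\]
If $r=1$, we take $\epsilon=1$. Let $\Lambda=\sum_t\ln(1+c_t/\epsilon)$. Then $d\Lambda\ge T\epsilon^2\ln2$, so $\Phi(\bc)\le3d\Lambda$.

Each entry of $M$ that is at least $\epsilon$ forms its own group. Collect the other entries of $M$ greedily into groups with $\sigma_G\in[\epsilon,2\epsilon)$, leaving a remainder of sum less than $\epsilon$. Every group has $\sum_{t\in G}\min\{1,c_t/\epsilon\}\ge1$, so $K\le T\epsilon^2/d$. We can therefore take $n=\lfloor d/(2\epsilon^2)\rfloor$. Every group also has $\ln(1+\sigma_G/\epsilon)\ge\frac13\sum_{t\in G}\ln(1+c_t/\epsilon)$. Hence
\[
\sum_G\ln(1+\sigma_G/\epsilon)\ge\tfrac13(\Lambda/2-1).
\]
By \eqref{eq:cube}, a group $G$ can move the comparator along a straight line from $\bu(\bz)$ to any $\bu(\bz')$ with $\|\bz'-\bz\|_\infty\le\sigma_G$. These $\bz'$ form a box in $[-\frac12,\frac12]^p$ with sides at least $\min\{1,\sigma_G\}\ge\sigma_G/2$. Lemmas~\ref{lem:cat} and~\ref{lem:box} give $\W\gtrsim d(\Lambda-2)$. With \eqref{eq:static}, we obtain $\W\gtrsim d\Lambda\gtrsim\Phi(\bc)$. In particular, $\W\gtrsim T$ when $r=1$.

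\paragraph{Case 2: $r>1$.}
The choice $\epsilon=r$ shows that $\Phi(\bc)\lesssim T\ln(er)$. Case~1 for the smaller profile $\bc/r$ gives $\W\gtrsim T$, which suffices if $r<12$.

Let $r\ge12$, so that $12\le C\le T$. The entries of $M$ sum to at least $C/2$. We can thus form $K=\lfloor C/6\rfloor\ge C/12$ groups with $\sigma_G\in[2,3)$. The square roots of any two portfolios are joined by a great-circle arc in the nonnegative orthant, of length at most $\pi/2<2$. Moving along this arc and using \eqref{eq:hel}, each group can reach all of $\Delta_d$. Take $n=\lfloor T/(2K)\rfloor$, so that $T/(4K)\le n\le6d/r$. Lemma~\ref{lem:cat} and \eqref{eq:full} give $\W\ge\frac T4\ln(r/6)\gtrsim T\ln(er)$.\qed

\subsection{Lower Bound in Corollary~\ref{cor:l1}}

For $r=dC/T\le1$, the bound is due to \citet{udp}. We give a short proof with their rare-asset construction, valid for all $T\ge d$. Let $K=\lfloor\sqrt{TC/(4d)}\rfloor$. If $K=0$, then \eqref{eq:static} suffices. Otherwise, put $n=\lfloor T/K\rfloor\ge\max\{2d,T/(2K)\}$.

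Let $F$ consist of the portfolios with $v_i\in\{0,1/n\}$ for all $i<d$. A sequence in $F$ with $K$ constant pieces has $P_T\le2dK/n\le C$. Counting only the words in which each letter $i<d$ appears at most once gives
\[
S_n(F)\ge\sum_{k=0}^{d-1}\binom{d-1}k\frac{n!}{(n-k)!\,n^k}\Big(1-\frac kn\Big)^{n-k}\ge\sum_{k=0}^{d-1}\binom{d-1}k(2e)^{-k}=\Big(1+\frac1{2e}\Big)^{d-1}.
\]
Lemma~\ref{lem:cat} yields $\W\gtrsim dK\gtrsim T\sqrt r$.

For $r>1$, monotonicity in $C$ gives $\W\gtrsim T$. For $r\ge2$, \eqref{eq:free} with $K=\lceil C/2\rceil$ also gives $\W\ge\frac T2\ln(r/2)$.\qed

\subsection{Proof of Proposition~\ref{prop:two}}

We use comparators $\bu(z_t)$ with $|z_t|\le\frac12$, and encode the labels by independent uniform signs $\sigma_t$. By \eqref{eq:sht} and Jensen's inequality, $\W\ge\E\sum_t\ln(1+\sigma_tz_t)$ for any sequence in the class, which may depend on all the signs.

For $q>2$, take $z_t=\frac12T^{-1/q}\sigma_t$. Then $V_{T,q}\le1$ by \eqref{eq:cube}, and $\W\ge T\ln(1+\frac12T^{-1/q})\gtrsim T^{1-1/q}$.

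For $q=2$, let $T=4^k$. For a dyadic $I$ of length $n\in\{2,4,\dots,2^k\}$, define the tent function $f_I(t)=\operatorname{dist}(t,\mathbb Z\setminus I)/\sqrt n$. Let $X_I=\sum_t\sigma_tf_I(t)$ and
\[
F_n=\sum_{|I|=n}\operatorname{sign}(X_I)f_I,\qquad z_t=\frac1{11\sqrt T}\sum_nF_n(t).
\]
We have $|F_n|\le\sqrt n/2$ and $|F_n(t)-F_n(s)|\le\min\{\sqrt n,2|t-s|/\sqrt n\}$. Summing geometric series gives $|z_t|\le\frac12T^{-1/4}$ and $|z_t-z_s|\le\sqrt{|t-s|/T}$. Thus $V_{T,2}\le1$.

Next, $\E X_I^2=\sum_tf_I(t)^2\ge n^2/12$ and $\E X_I^4\le3(\E X_I^2)^2$. So \eqref{eq:holder} gives $\E|X_I|\ge n/6$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
\[
\W\ge\frac1{11\sqrt T}\sum_I\E|X_I|-\sqrt T\ge\Big(\frac k{66}-1\Big)\sqrt T.
\]
This is of order $\sqrt T\ln T$ for large $k$.\qed

\section{Omitted Proofs for Section~\ref{sec:tract}}

\subsection{Proof of Theorem~\ref{thm:bb}}

Let $\ba_t=\sqrt{\bu_t}$ and $H_t=\|\ba_t-\ba_{t-1}\|_2\le2J_t$, and fix $\epsilon>0$. Partition $[T]$ greedily into maximal blocks $[s,s']$ with $\sum_{t=s+1}^{s'}H_t\le2\epsilon$. Every block but the last has $\sum_{t=s+1}^{s'+1}\min\{1,J_t/\epsilon\}\ge1$, and these index ranges are disjoint. So there are at most $1+\epsilon^{-q}P^{\JS}_{T,q}$ blocks.

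Fix a block. Choose $\tau\in\{s+1,\dots,s'\}$ with probability $H_\tau/(2\epsilon)$, and put
\[
\mathbf G_t=2\epsilon\,\frac{\ba_\tau-\ba_{\tau-1}}{H_\tau}\,\mathbf 1\{t\ge\tau\}.
\]
With the remaining probability, put $\mathbf G_t=\mathbf0$ throughout the block. Then $\E\mathbf G_t=\ba_t-\ba_s$. With $\sigma_i=(\E G_{s',i}^2)^{1/2}$, we have $\E G_{t,i}^2\le\sigma_i^2$ and $\sum_i\sigma_i^2\le4\epsilon^2$. Define
\[
b_i=\sqrt{a_{s,i}^2+\sigma_i^2},\qquad\lambda_{t,i}=(b_i+G_{t,i})^2+G_{t,i}^2.
\]
If $b_i=0$, then $\lambda_{t,i}=u_{t,i}=0$ throughout the block. Consider a coordinate with $b_i>0$, and drop the index $i$.

For all real $x$, we have $\ln(1+2x+2x^2)\ge2x-x^2$. For $x\le0$, this follows from $e^{2x}\le1+2x+2x^2$. For $x\ge0$, it follows from $2\ln(1+x)\ge2x-x^2$. Using also $\sigma^2=b^2-a_s^2\le2b(b-a_s)$, we get
\[
\E\ln\lambda_t\ge2\ln b+\frac{2(a_t-a_s)}b-\frac{\sigma^2}{b^2}\ge2\ln b+\frac{2(a_t-b)}b\ge\ln a_t^2.
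\]
Since $0\le b-a_s\le\sigma$ and $|a_t-a_s|=|\E G_t|\le\sigma$,
\[
\E\lambda_t\le b^2+2b(a_t-a_s)+2\sigma^2\le a_s^2+2a_s(a_t-a_s)+5\sigma^2\le a_t^2+5\sigma^2.
\]
Thus $\E\|\bl_t\|_1\le1+20\epsilon^2$. Lemma~\ref{lem:norm} with $\theta=1$ gives $\E\,\ell_t(\bl_t/\|\bl_t\|_1)\le\ell_t(\bu_t)+20\epsilon^2$.

Every realization of $\bl_t/\|\bl_t\|_1$ has at most two constant pieces per block. Apply the interval guarantee to each piece and take expectations:
\[
\DReg_T(\bu_{1:T})\le2B\big(1+\epsilon^{-q}P^{\JS}_{T,q}\big)+20T\epsilon^2.
\]
Choose $\epsilon=(BP^{\JS}_{T,q}/T)^{1/(q+2)}$, or let $\epsilon\to0$ if $P^{\JS}_{T,q}=0$.\qed

\subsection{Proof of Proposition~\ref{prop:udp}}

UDP multiplies its density by $\bu^\top\bx_t$, normalizes, and mixes in the uniform density with weight $1/(t+1)$. It plays the mean of the result. Its wealth is therefore the expected wealth of a random portfolio that is uniform in round one and is redrawn uniformly in each round $t\ge2$, independently with probability $1/t$.

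Let $k$ be a large odd integer, $b=\lfloor\frac12k\ln k\rfloor$ and $T=bk^2$. Encode the returns $\mathbf e_1,\mathbf e_2$ by the signs $+,-$. Let $Y$ be the alternating word $(+,-,\dots,+)$ of length $k$. The market has $k$ phases, which alternate between $b$ copies of $Y$ and $b$ copies of $-Y$. The comparator plays $\bu(1/k)$ and $\bu(-1/k)$ in the respective phases. By \eqref{eq:cube}, $P^{\JS}_{T,1}\le2$. The comparator equals the empirical distribution of each phase, so by Pinsker's inequality its wealth is at least $2^{-T}e^{T/(2k^2)}=2^{-T}e^{b/2}$.

Consider any interval of $n$ rounds, and let $D$ be the sum of its signs. All prefix sums of the market lie in $[0,b]$, so $|D|\le b$. The interval consists of at most $n/k$ whole words and at most two partial words, so $|D|\le n/k+2$. Together with $|D|\le n$, this gives $D^2/n\le b/k+2$. The KL divergence is at most the $\chi^2$ divergence. Hence every fixed portfolio has wealth at most $2^{-n}e^{D^2/n}\le2^{-n}\Gamma$ on this interval, where $\Gamma=e^2\sqrt k$.

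Apply this bound between consecutive redraws. The wealth of UDP is at most
\[
2^{-T}\,\Gamma\prod_{t=2}^T\Big(1+\frac{\Gamma-1}t\Big)\le2^{-T}\,\Gamma\,T^{\Gamma}.
\]
Its regret is thus at least $b/2-O(\sqrt k\ln k)\gtrsim k\ln k$. Since $T\asymp k^3\ln k$, this is of order $T^{1/3}\ln^{2/3}T$.\qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:hel}
The inequalities \eqref{eq:hel} hold for all $\bu,\bv\in\Delta_d$.
\end{lemma}

\begin{proof}
Using $\ln x\le x-1$ and then $(\sqrt{u_i}+\sqrt{v_i})^2\le2(u_i+v_i)$, we get
\[
\JS(\bu,\bv)^2\le\frac12\sum_{i:u_i+v_i>0}\frac{(u_i-v_i)^2}{u_i+v_i}\le\|\sqrt\bu-\sqrt\bv\|_2^2.
\]
Let $\mathbf m=(\bu+\bv)/2$. The inequality $\ln x\ge2(1-x^{-1/2})$ gives $\KL(\bu\|\mathbf m)\ge\|\sqrt\bu-\sqrt{\mathbf m}\|_2^2$, and likewise for $\bv$. By the triangle inequality, the average of these two squared distances is at least $\frac14\|\sqrt\bu-\sqrt\bv\|_2^2$.
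\end{proof}

The last lemma bounds all coordinatewise maxima without a factor depending on $d$. Its proof is the bisection argument used for maximal inequalities by \citet{moricz}.

\begin{lemma}\label{lem:max}
Let $1\le q<2$ and $\kappa=(1-2^{1/2-1/q})^{-1}$. For a sequence $(\ba_t)$ in $\R^d$, define its $q$-variation and its coordinatewise maxima on $[s,t]$ by
\[
v(s,t)=\max_{s\le t_0<\dots<t_k\le t}\sum_{j=1}^k\|\ba_{t_j}-\ba_{t_{j-1}}\|_2^q,\qquad M_i(s,t)=\max_{s\le\tau\le t}|a_{\tau,i}-a_{s,i}|.
\]
Then $\|M(s,t)\|_2\le\kappa\,v(s,t)^{1/q}$.
\end{lemma}

\begin{proof}
We use induction on $t-s$. The claim is clear if $v=v(s,t)$ is zero. Otherwise, let $b\in(s,t]$ be the first index with $v(s,b)>v/2$. Then $v(s,b-1)\le v/2$ and $v(b,t)\le v-v(s,b)\le v/2$. For each coordinate,
\[
M_i(s,t)\le|a_{b,i}-a_{s,i}|+\sqrt{M_i(s,b-1)^2+M_i(b,t)^2}.
\]
Both $[s,b-1]$ and $[b,t]$ are shorter than $[s,t]$. Taking Euclidean norms and applying the induction hypothesis gives
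\[
\|M(s,t)\|_2\le v^{1/q}+\sqrt2\,\kappa\,(v/2)^{1/q}=\kappa\,v^{1/q}.\qedhere
\]
\end{proof}

\end{document}
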